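\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\con}{\mathrm{con}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\Argmin}{Argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\allowdisplaybreaks

\title{Structure-Blind Recovery of Driven Signals and Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

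\begin{document}
\maketitle

\begin{abstract}
We study the recovery, in Gaussian noise, of a field on a finite subset of $\Z^d$ that is close to the response of an unknown linear system to a known, noise-free input. The system is any square, nonsingular system of constant-coefficient difference equations of total order $s$. Its boundary values are unknown, and nothing is assumed about stability, ellipticity, amplitudes or the richness of the input. We construct spectral estimators of the field that satisfy exact oracle inequalities with respect to all such systems. On a cube of side $N$, with the dimension and the numbers of channels fixed, the remainder in the squared error is $O(\sigma^2 sN^{d-1}\ln^2N)$. This is minimax up to the factor $\ln^2 N$. For time series with $r$ inputs and $q$ outputs, the remainder is $\sigma^2$ times the parameter count $(q+r)s+qr$, up to two logarithmic factors. The estimators need polynomially many matrix decompositions in exact arithmetic. They rest on an isometry, computed from the input alone, that maps all such responses to low-rank matrices and white noise to matrices of small spectral norm.
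\end{abstract}

\section{Introduction}
A field $x$ with values in $\C^q$ is observed on a finite set $\Omega\subset\Z^d$:
\begin{equation}\label{eq:model}
y_t=x_t+\sigma\zeta_t,\qquad t\in\Omega .
\end{equation}
The real and imaginary parts of all coordinates of $\zeta$ are independent standard normal variables. We are also given a deterministic \emph{input} $u_t\in\C^r$, $t\in\Omega$, where $r\ge0$. The task is to estimate $x$ on the whole of $\Omega$ in the $\ell_2$-norm. The structure to be exploited is that $x$ is, or is close to, a response to $u$. In the scalar case this means
\begin{equation}\label{eq:scalar}
P(\Delta)x=Q(\Delta)u\quad\text{inside }\Omega,
\end{equation}
where $P\ne0$ and $Q$ are polynomials of degree at most $s$ in each of the shifts $\Delta=(\Delta_1,\dots,\Delta_d)$. For $d=1$ this is the output-error model of system identification. For $d\ge2$ it includes discretized heat, wave and Helmholtz equations with a known source.

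If $P$ and $Q$ are known, then $x$ ranges over an affine subspace, and projecting onto that subspace is minimax. If they are unknown, the standard remedy is least squares over their coefficients, which is a nonconvex problem \cite{ljung}. Regressing $y$ on the shifts of $y$ and $u$ is a convex problem, but the noise in the regressors biases the result.

When there is no input, the difficulty is removed by the \emph{structure-blind} approach of Ostrovsky, Harchaoui, Juditsky and Nemirovski \cite{ohjn}, which develops \cite{jn1,jn2} and is continued in \cite{hjno}. They fit a filter by convex optimization. They prove oracle inequalities that are exact, meaning that the leading constant is one, for signals close to a solution of an unknown equation $P(\Delta)x=0$. For exact solutions with $d=q=1$ and $N$ observations, Ostrovskii \cite{ostrovskii} obtained a tractable estimator with squared error of order
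\begin{equation}\label{eq:ostr}
\sigma^2\big(s\ln(eN)+\ln(1/\alpha)\big)\ln^2(es)\ln(eN/s)
\end{equation}
at confidence level $1-\alpha$. These results rely on a filter of small norm that reproduces $x$. A driven signal need not have one, because it can be as irregular as its input.

Finite-sample results for driven systems mostly aim at the system itself, and therefore restrict the experiment. Shah, Bhaskar, Tang and Recht \cite{shah} treat stable scalar systems sampled at equispaced frequencies, and obtain a slow rate that depends on the Hankel nuclear norm. They list fast rates, input--output records and multichannel systems as open problems. Frequency samples are also used in \cite{hs}, while \cite{oo,sof,lee} use Gaussian inputs. The closest of these to our method is that of Lee \cite{lee}. For stable systems with white inputs, he reaches a nearly parametric rate by truncating Hankel matrices of geometrically growing sizes. Denoising the output for a given input is posed as a low-rank Hankel problem in \cite{ys}. We know of no published tractable estimator with nearly minimax risk for arbitrary inputs, in any dimension.

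Our results are the following.
\begin{itemize}
\item For every input and every domain we construct an isometric transform. It takes all responses of order $s$ to low-rank matrices, and keeps the spectral norm of the noise small (Theorem~\ref{th:transform}).
\item We deduce exact oracle inequalities for two estimators. The first needs $s$ but not $\sigma$, and the second needs $\sigma$ but not $s$ (Theorems~\ref{th:con} and~\ref{th:pen}). The remainders do not depend on the values of the input, the coefficients of the system or the boundary values.
\item We show that the remainders are minimax up to two logarithmic factors in two cases (Theorem~\ref{th:lower}). The first is a cube, with any input and fixed $d,q,r$. The second is an interval, with any $q,r$ and an input whose first shifts are linearly independent.
\end{itemize}
The estimators return the field and not the equation, which an arbitrary input need not identify.

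\paragraph{Fields and matrices}
We write $\|x\|_2^2=\sum_{t\in\Omega}\|x_t\|_2^2$, and $\dist$ is the corresponding distance. The shifts act by $[\Delta_ax]_t=x_{t-e_a}$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The constant $C$ is absolute, and $C_d$ depends only on $d$.

\paragraph{Domains}
We assume $\emptyset\ne\Omega\subset\{0,\dots,N-1\}^d$ with $N=2^J$, $J\ge1$, and put $n=N^d$. The boundary $\partial\Omega$ consists of the points of $\Omega$ that have a nearest neighbour in $\Z^d\setminus\Omega$. Let $n_j$ be the number of dyadic cubes of side $2^j$ that meet $\partial\Omega$. The \emph{perimeter} of $\Omega$ is
\[
\varpi=\max_{0\le j\le J}2^{j(d-1)}n_j .
\]
A box has $\varpi\le 2dN^{d-1}$. For $d=1$, a union of $l$ intervals has $\varpi\le 2l$.

\section{Oracle inequality for constrained recovery}\label{sec:con}

\paragraph{Hidden structure}
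We say that $x$ is a \emph{response of order at most $s$} to $u$, and write $x\in\cX_s(u)$, if
\[
x_t=D_1h_t+D_2u_t,\qquad t\in\Omega,
\]
for constant matrices $D_1,D_2$ and a hidden field $h:\Omega\to\C^k$, with $k$ arbitrary, such that
\begin{equation}\label{eq:system}
[P_i(\Delta)h]_t=[Q_i(\Delta)u]_t\quad\text{whenever } t-\{0,\dots,\nu_i\}^d\subset\Omega,\qquad i=1,\dots,k.
\end{equation}
Here $P_i$ and $Q_i$ are the rows of polynomial matrices $P$ and $Q$ of sizes $k\times k$ and $k\times r$. They have degree at most $\nu_i\ge0$ in each variable, and
\[
\det P\not\equiv0,\qquad \nu_1+\dots+\nu_k\le s .
\]
The case $k=1$ contains \eqref{eq:scalar}. For $d=1$, the choice $P=I-A\Delta$, $Q=B\Delta$ gives every state-space model with $s$ states, stable or not, started from any state. Several records of one system are covered by taking a union of intervals for $\Omega$.

\paragraph{Low-rank transform}
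The set $\cX_s(u)$ is unbounded and in general not convex. The next theorem embeds it isometrically into a set onto which one can project. For $0\le j\le J$ put
\begin{equation}\label{eq:params}
s_j=d\,s\,2^{j(d-1)},\qquad b_j=r+2^dn_j,\qquad
\kappa_j^2=4\max\{q,\,2^{2d+3}b_j\}\ln[e(q+1)n].
\end{equation}

\begin{theorem}\label{th:transform}
Given any $\Omega$ and $u$, the algorithm of Section~\ref{sec:alg} stops after at most $(nN)^2\ln n$ updates. It returns linear maps $H_\circ:(\C^q)^\Omega\to\C^{n\times q}$ and $H_j:(\C^q)^\Omega\to\C^{n\times qn}$, $0\le j<J$, with the following properties.
\begin{enumerate}
\item[(i)] For every field $x$, $\ \|x\|_2^2=\|H_\circ x\|_F^2+\sum_{j<J}\|H_jx\|_F^2$.
\item[(ii)] For every $s\in\Z_+$ and $x\in\cX_s(u)$, $\ \rank H_jx\le s_j$.
\item[(iii)] $\E\|H_\circ\zeta\|_F^2\le2q(r+\varpi)$ and $\E\|H_j\zeta\|^2\le\kappa_j^2$.
\end{enumerate}
\end{theorem}

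Given $s$, the \emph{constrained recovery} is
\begin{equation}\label{eq:con}
\wh x_\con=H_\circ^*H_\circ y+\sum_{j<J}H_j^*\wh M_j,\qquad
\wh M_j\in\Argmin_M\big\{\|H_jy-M\|_F:\ \rank M\le s_j\big\},
\end{equation}
where $^*$ denotes the adjoint. Each $\wh M_j$ is a truncated singular value decomposition. The size of the remainder is
\begin{equation}\label{eq:R}
\cR_s=q(r+\varpi)+s\big[(q+r)N^{d-1}+\varpi\big]\ln N\,\ln(qN).
\end{equation}

\begin{theorem}\label{th:con}
Let $u$ and $x$ be arbitrary deterministic fields on $\Omega$, let $s\in\Z_+$, and let $0<\alpha\le1$. With probability at least $1-\alpha$,
\[
\|x-\wh x_\con\|_2\le\dist\big(x,\cX_s(u)\big)+C_d\,\sigma\sqrt{\cR_s}+2\sigma\sqrt{2\ln(1/\alpha)} .
\]
If $x\in\cX_s(u)$, then also $\E\|x-\wh x_\con\|_2^2\le C_d\,\sigma^2\cR_s$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Inserting the perimeter of a box gives the following.

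\begin{corollary}\label{cor:box}
Let $\Omega$ be a box, $s\ge1$ and $x\in\cX_s(u)$. Then
\[
\E\|x-\wh x_\con\|_2^2\le C_d\,\sigma^2\big[(q+r)\,sN^{d-1}\ln N\,\ln(qN)+qr\big].
\]
\end{corollary}

For a scalar signal on an interval with no input, Theorem~\ref{th:con} gives a squared remainder of order $\sigma^2(s\ln^2N+\ln(1/\alpha))$, which never exceeds the order of \eqref{eq:ostr}. An arbitrary scalar input changes only the constant.

\section{Oracle inequality for penalized recovery}\label{sec:pen}
When $\sigma$ is known, the order can be left to the data. Fix $0<\alpha\le1$ and put $\lambda_j=\sigma\big(\kappa_j+\sqrt{2\ln(2J/\alpha)}\big)$. The \emph{penalized recovery} $\wh x_\pen$ is defined by the first formula in \eqref{eq:con}, with
\begin{equation}\label{eq:pen}
\wh M_j\in\Argmin_M\Big\{\tfrac12\|H_jy-M\|_F^2+\lambda_j\|M\|_*\Big\}.
\end{equation}
This convex problem is solved by soft thresholding of singular values.

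\begin{theorem}\label{th:pen}
Let $u$ and $x$ be arbitrary deterministic fields on $\Omega$. With probability at least $1-\alpha$,
\[
\|x-\wh x_\pen\|_2^2\le\inf_{s\in\Z_+}\Big\{\dist^2\big(x,\cX_s(u)\big)
+C_d\,\sigma^2\big[\cR_s+(1+sN^{d-1}\ln N)\ln(1/\alpha)\big]\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Discussion}\label{sec:disc}

\paragraph{The price of not knowing the system}
Define the minimax risk $\mathrm{Risk}_s(u)=\inf_{\wh x}\sup_{x\in\cX_s(u)}\E\|x-\wh x\|_2^2$, where the infimum is over all estimators, tractable or not.

\begin{theorem}\label{th:lower}
Let $\Omega=\{0,\dots,L-1\}^d$ with $N/2<L\le N$, and let $1\le s\le L$.

\noindent$1^o$. For every input, $\mathrm{Risk}_s(u)\ge2\sigma^2sL^{d-1}$.

\noindent$2^o$. Let $d=1$, and extend $u$ by zero to $t<0$. Suppose that the $r(s+1)$ shifted coordinates $\Delta^\tau u^{(i)}$, $0\le\tau\le s$, $1\le i\le r$, are linearly independent on $\Omega$. Then
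\[
\mathrm{Risk}_s(u)\ge\tfrac23\,\sigma^2\big[(q+r)s+qr\big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:misc}. By $1^o$, Corollary~\ref{cor:box} is optimal up to $O(\ln^2N)$ when $d,q,r$ are fixed. The bound in $1^o$ already holds for one known equation with unknown boundary values. In the worst case, then, not knowing the equation costs at most two logarithmic factors, whatever the source. By $2^o$, the dependence on $q$ and $r$ is also optimal for time series, up to the factor $\ln N\ln(qN)$. We make no such claim for $d\ge2$.

The logarithms cannot all be removed. For $d=q=1$ the class contains every sum of $s$ harmonics from the Fourier grid, and these force a squared error of order $\sigma^2s\ln(eL/s)$; see \cite{ostrovskii}.

\paragraph{Linear oracles that use the input}
The starting point of \cite{ohjn} is the existence of a good linear filter. The next statement gives the analogue for filters that also act on the input. It does not require $x$ to satisfy any equation.

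\begin{corollary}\label{cor:oracle}
Let $d=q=1$ and $\Omega=\{0,\dots,N-1\}$. For $m<N$, a polynomial $\varphi$ and a row $\psi$ of $r$ polynomials, all of degree at most $m$, put
\[
\mathrm{bias}^2(\varphi,\psi)=\sum_{t=m}^{N-1}\big|[x-\varphi(\Delta)x-\psi(\Delta)u]_t\big|^2 .
\]
With probability at least $1-\alpha$, simultaneously for all $m,\varphi,\psi$,
\[
\|x-\wh x_\pen\|_2^2\le4\,\mathrm{bias}^2(\varphi,\psi)+C\sigma^2(r+1)\big(N\|\varphi\|_2^2+m+1\big)\ln N\,\ln(N/\alpha),
\]
where $\|\varphi\|_2$ is the norm of the coefficient vector.
\end{corollary}

See Appendix~\ref{app:misc} for the proof. For comparison, the oracle $\varphi(\Delta)y+\psi(\Delta)u$ has risk $\mathrm{bias}^2+2\sigma^2(N-m)\|\varphi\|_2^2$ on $\{m,\dots,N-1\}$. The additional quantity $(r+1)(m+1)$ is the number of its coefficients, so the bound is useful when $m\ll N$. No norm of $\psi$ appears.

\section{Details of algorithm implementation}\label{sec:alg}

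\paragraph{Fourier domain}
Let $\cZ=\{z\in\C^d:z_1^N=\dots=z_d^N=1\}$, so that $|\cZ|=n$. Vectors in $\C^n$ are viewed as functions on $\cZ$ and are multiplied pointwise. The product of two subspaces is the span of the products of their elements. A field $x$ is represented by the $n\times q$ matrix $X$ with rows
\[
X(z)=n^{-1/2}\sum_{t\in\Omega}z^t\,x_t^T,\qquad z\in\cZ .
\]
Its columns are denoted $X^1,\dots,X^q$, and $\|X\|_F=\|x\|_2$.

Let $W_0$ be spanned by the transforms of the $r$ coordinates of $u$ and by the monomials $z^t$, $t\in\partial\Omega$. For $0\le j\le J$ put
\[
\cP_j=\mathrm{span}\big\{z^\tau:\ \tau\in\{0,\dots,2^j-1\}^d\big\},\qquad W_j=\cP_jW_0 .
\]
Since $\cP_J=\C^n$ and $W_0$ contains a monomial, $W_J=\C^n$. For $1\le i\le J$ define the unit vectors
\[
a_i(z)=m_i^{-1/2}\big(z^\tau\big)_{\tau\in\{0,\dots,2^{i-1}\}^d},\qquad m_i=(2^{i-1}+1)^d\le n .
\]
The coordinates of $a_i$ span a subspace $\cA_i\subset\C^n$, which satisfies
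\begin{equation}\label{eq:AP}
\cP_{i-1}\subset\cA_i,\qquad\cA_i\cP_{i-1}=\cP_i .
\end{equation}

\paragraph{Balancing}
The state of the algorithm is a list of invertible $m_i\times m_i$ matrices $R_i$, $1\le i\le J$. It determines
\[
g_i(z)=\frac{R_ia_i(z)}{\|R_ia_i(z)\|_2},\qquad
w_j(z)=\prod_{i=1}^j\frac1{\|R_ia_i(z)\|_2},\qquad w_0=1 .
\]
Let $\Pi_j$ be the orthogonal projector onto $w_jW_j$, and let $\ell_j(z)=\Pi_j(z,z)$. Put
\[
\omega_j=2^{-(d+1)j},\qquad c_i=2^{d+1}b_i\omega_i,\qquad
S_i=\sum_{j=i}^J\omega_j\sum_{z\in\cZ}\ell_j(z)\,g_i(z)g_i(z)^H .
\]
Start from $R_i=I$ for all $i$, and repeat the following update for as long as it applies.
\begin{quote}
If $v^HS_iv>2c_i$ for some $i$ and some unit vector $v$, replace $R_i$ by $\big[I-(1-2^{-1/2})vv^H\big]R_i$, and recompute the quantities above.
\end{quote}

\paragraph{The transform}
In the final state, form the $n\times n$ matrices
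\[
G_i(z,z')=g_i(z)^Hg_i(z'),\qquad \Gamma_j=G_1\circ\dots\circ G_j,
\]
where $\circ$ is the entrywise product and $\Gamma_0$ is the all-ones matrix. For $0\le j<J$ let
\[
L_j=\big(G_{j+1}\circ\Pi_{j+1}-\Pi_j\big)^{1/2},\qquad F_j=\big(\Gamma_j^T\big)^{1/2}.
\]
Both matrices under the square roots are positive semidefinite, as shown in Appendix~\ref{app:transform}. Finally,
\begin{equation}\label{eq:H}
H_\circ x=\Pi_0X,\qquad H_jx=\big[L_j\diag(X^1)F_j,\ \dots,\ L_j\diag(X^q)F_j\big].
\end{equation}

\paragraph{Cost}
Bases of the spaces $W_j$ are computed once, each from at most $n(r+n)$ generators. An update takes $O(J)$ products and decompositions of matrices of size at most $n\times n$. None of this involves $y$, $s$ or $\sigma$. Each recovery then needs $J$ singular value decompositions of size $n\times qn$, besides matrix products. We count these operations in exact arithmetic and do not analyse rounding errors.

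\section{Conclusion}
Structure-blind recovery extends from homogeneous recurrences to systems of difference equations driven by an arbitrary known input, on an arbitrary finite domain. On cubes with fixed $d,q,r$, the resulting tractable estimators are minimax up to a factor $O(\ln^2N)$. We have not determined the best logarithmic factor attainable in polynomial time. Our analysis does not cover inputs that are noisy or that depend on the noise through feedback. The bound on the number of updates is crude, and we report no numerical experiments.

\appendix

\section{Preliminaries}

\paragraph{Entrywise products}
Let $g(z)$, $z\in\cZ$, be unit vectors, let $G(z,z')=g(z)^Hg(z')$, and let $T_a$ be the diagonal matrix of their $a$-th coordinates. For every $n\times n$ matrix $M$,
\begin{equation}\label{eq:kraus}
G\circ M=\sum_aT_a^HMT_a,\qquad\sum_aT_a^HT_a=I .
\end{equation}
In particular, $G\circ M$ has the same diagonal as $M$, and
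\begin{equation}\label{eq:contract}
0\preceq M\preceq cI\quad\Longrightarrow\quad0\preceq G\circ M\preceq cI .
\end{equation}

\paragraph{Determinants}
\begin{itemize}
\item Let $O$ be an $n\times k$ matrix with orthonormal columns, let $\Pi=OO^H$, and let $\theta$ be a positive function on $\cZ$. Then
\begin{equation}\label{eq:det1}
\sum_z\Pi(z,z)\ln\theta(z)\ \le\ \ln\det\big(O^H\diag(\theta)O\big)\ \le\ \max_B\sum_{z\in B}\ln\theta(z).
\end{equation}
The maximum is over the $k$-element sets $B\subset\cZ$ whose row submatrix $O_B$ is invertible. For the left inequality, rotate the columns $o_a$ of $O$ so that $O^H\diag(\theta)O$ is diagonal, and apply Jensen's inequality to each $\ln\sum_z|o_a(z)|^2\theta(z)$. For the right inequality, the Cauchy--Binet formula writes the determinant as $\sum_B|\det O_B|^2\prod_{z\in B}\theta(z)$, and $\sum_B|\det O_B|^2=1$.

\item Let $R$ be a square matrix with $\|R\|\le1$, and let $A$ have linearly independent columns $A_l$. Then
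\begin{equation}\label{eq:det2}
\prod_l\|RA_l\|_2^2\ \ge\ \det(A^HA)\,\det(R^HR).
\end{equation}
Indeed, by Hadamard's inequality the left side is at least $\det(A^HR^HRA)=\det(A^HA)\det(O^HR^HRO)$, where $O$ is an orthonormal basis of the range of $A$. By interlacing, the last determinant is at least the product of the $\rank A$ smallest eigenvalues of $R^HR$. The remaining eigenvalues are at most $1$. The inequality also holds when there are no columns, with empty products equal to $1$.
\end{itemize}

\paragraph{Deviation bounds}
Let $\xi$ be a standard real Gaussian vector.
\begin{itemize}
\item If $f$ is $1$-Lipschitz, then by \cite[Theorem 5.6]{blm}
\begin{equation}\label{eq:conc}
\Prob\big\{f(\xi)>\E f(\xi)+\sqrt{2\ln(1/\alpha)}\big\}\le\alpha .
\end{equation}
\item Let $A_l$ be complex $d_1\times d_2$ matrices with $\|\sum_lA_lA_l^H\|\le V$ and $\|\sum_lA_l^HA_l\|\le V$. By \cite[Theorem 1.5]{tropp}, $\Prob\{\|\sum_l\xi_lA_l\|\ge t\}\le(d_1+d_2)e^{-t^2/(2V)}$. Integration gives
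\begin{equation}\label{eq:tropp}
\E\Big\|\sum_l\xi_lA_l\Big\|^2\le2V\ln[e(d_1+d_2)].
\end{equation}
\end{itemize}

\section{Proofs for Sections~\ref{sec:con} and~\ref{sec:pen}}\label{app:main}

\subsection{Proof idea}
The shifts of a response span a small space modulo the shifts of the input. This is the basis of subspace identification \cite{vd}. Boundary values can be treated as further inputs, as is done for transients in \cite{psv}. These two facts suggest projecting $W_j$ out of the matrix of shifts of $y$ and truncating the result, at dyadic scales as in \cite{lee}. There are two obstacles.

The first is the noise. Its spectral norm at level $j$ is governed by $\sum_z\ell_{j+1}(z)g_j(z)g_j(z)^H$, which can be large without balancing. For example, let $d=1$, and let the transform of $u$ be supported on exactly $2^{j+1}\ll\sqrt N$ adjacent frequencies. On this band $\ell_{j+1}=1$ and the vectors $a_j(z)$ are nearly parallel, so the norm is of order $2^j$. The matrices $R_i$ spread these vectors out, in the spirit of the radial isotropic position of Barthe \cite{barthe} and Forster \cite{forster}. Those results concern fixed weights, whereas our weights $\ell_j$ move with the $R_i$ and couple all levels. We handle this with one potential function for all levels.

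The second obstacle is that rescaling may distort the loss by an enormous factor. The factors $L_j$ are chosen so that the squared norms of the levels telescope to $\|x\|_2^2$, whatever the $R_i$ are. When $R_i=I$, the map $M\mapsto G_i\circ M$ averages $M$ over shifts. A related averaging of a projector gives the Christoffel filter of \cite{ostrovskii}.

\subsection{Extended formulation}
We prove Theorems~\ref{th:transform}, \ref{th:con} and~\ref{th:pen} under a weaker assumption on the noise.

\paragraph{Assumption N}
\emph{The real and imaginary parts of $\zeta$ form a centred Gaussian vector with covariance matrix $\preceq I$.}

\medskip\noindent
Thus the noise may be real or correlated, and an upper bound on its level may be used as $\sigma$. Such a vector is the image of a standard one under a contraction, so \eqref{eq:conc} applies to it.

\subsection{Termination of the balancing}

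\begin{lemma}\label{lem:partition}
Let $1\le i\le j\le J$, and let $B\subset\cZ$ be such that the restriction of $W_j$ to $B$ is all of $\C^B$. Then $B$ can be partitioned into $\beta_{ij}=2^{d(j-i+1)}b_i$ sets, possibly empty, on each of which the vectors $a_i(z)$ are linearly independent.
\end{lemma}

\begin{proof}
The set $\partial\Omega+\{0,\dots,2^j-1\}^d$ is covered by $2^dn_j$ cubes of side $2^j$. Hence $W_j$ lies in a sum of $r+2^dn_j=b_j\le b_i$ spaces of the form $f\cP_j$ with $f\in\C^n$. In turn, $\cP_j$ is a sum of $2^{d(j-i+1)}$ monomial multiples of $\cP_{i-1}\subset\cA_i$. Therefore
\[
W_j\subset f_1\cA_i+\dots+f_\beta\cA_i,\qquad\beta=\beta_{ij},
\]
for some $f_l\in\C^n$. It follows that the matrix with rows $[f_1(z)a_i(z)^T,\dots,f_\beta(z)a_i(z)^T]$, $z\in B$, has full row rank.

Select $|B|$ of its columns that form an invertible matrix, and take the Laplace expansion of the determinant along the $\beta$ groups of columns. Some term is nonzero. It gives a partition $B=B_1\cup\dots\cup B_\beta$ such that the $l$-th block has a nonzero minor on the rows $B_l$. Hence the vectors $a_i(z)$, $z\in B_l$, are independent.
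\end{proof}

\begin{lemma}\label{lem:gram}
Suppose that the columns $a_i(z)$, $z\in B$, of a matrix $A$ are linearly independent. Then $\det(A^HA)\ge n^{-N|B|}$.
\end{lemma}

\begin{proof}
The number $\gamma=m_i^{|B|}\det(A^HA)>0$ belongs to $\Z[e^{2\pi\imath/N}]$. The cyclotomic field has at most $N$ automorphisms. Each of them maps $\gamma$ to the Gram determinant of $|B|$ vectors with $m_i$ unimodular entries, which is at most $m_i^{|B|}$ by Hadamard's inequality. The product of all these images is a nonzero integer. Thus $\gamma\ge m_i^{-(N-1)|B|}$, and the claim follows from $m_i\le n$.
\end{proof}

\begin{lemma}\label{lem:balance}
The balancing stops after at most $(nN)^2\ln n$ updates. In the final state,
\begin{equation}\label{eq:balanced}
\sum_z\ell_{j+1}(z)\,g_j(z)g_j(z)^H\preceq2^{2d+3}b_j\,I,\qquad1\le j<J .
\end{equation}
\end{lemma}

\begin{proof}
Let $O_j$ be an orthonormal basis of $W_j$, and define the potential
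\[
\Phi=\sum_{j=1}^J\omega_j\ln\det\big(O_j^H\diag(w_j^2)O_j\big)+\sum_{i=1}^Jc_i\ln\det(R_i^HR_i).
\]
Initially $w_j=1$ and $\Phi=0$. Throughout the algorithm, each $R_i$ is invertible and $\|R_i\|\le1$.

\medskip\noindent$1^o$. \emph{Each update increases $\Phi$.}
An update of $R_i$ halves $\det(R_i^HR_i)$. It leaves $w_j$ unchanged for $j<i$. For $j\ge i$ it multiplies $w_j^2$ by
\[
\theta(z)=\big(1-\tfrac12|v^Hg_i(z)|^2\big)^{-1},\qquad\text{and}\qquad\ln\theta(z)\ge\tfrac12|v^Hg_i(z)|^2 .
\]
In this step, $g_i$, $w_j$, $\ell_j$ and $S_i$ refer to the state before the update. For $j\ge i$, the $j$-th determinant in $\Phi$ is multiplied by $\det(\widetilde O_j^H\diag(\theta)\widetilde O_j)$, where
\[
\widetilde O_j=\diag(w_j)O_j\big(O_j^H\diag(w_j^2)O_j\big)^{-1/2}
\]
is an orthonormal basis of $w_jW_j$. By the left inequality in \eqref{eq:det1}, $\Phi$ increases by at least
\[
\frac12\sum_{j\ge i}\omega_j\sum_z\ell_j(z)|v^Hg_i(z)|^2-c_i\ln2
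=\frac12v^HS_iv-c_i\ln2>(1-\ln2)\,c_i .
\]
Since $c_i\ge4\omega_J=4/(nN)$, the increase exceeds $1/(nN)$.

\medskip\noindent$2^o$. \emph{$\Phi$ is bounded.}
Fix $j$, and let $B$ be a set of $\dim W_j$ points for which $(O_j)_B$ is invertible. For each $i\le j$, partition $B$ by Lemma~\ref{lem:partition}, and apply \eqref{eq:det2} and Lemma~\ref{lem:gram} to each part. As $|B|\le n$, this gives
\[
\prod_{z\in B}\|R_ia_i(z)\|_2^2\ge n^{-Nn}\det(R_i^HR_i)^{\beta_{ij}} .
\]
The right inequality in \eqref{eq:det1} now yields
\[
\ln\det\big(O_j^H\diag(w_j^2)O_j\big)\le j\,nN\ln n-\sum_{i\le j}\beta_{ij}\ln\det(R_i^HR_i).
\]
We have $\sum_jj\omega_j\le1$ and
\[
\sum_{j\ge i}\omega_j\beta_{ij}=2^{d-di}\,b_i\sum_{j\ge i}2^{-j}\le c_i .
\]
Since $\ln\det(R_i^HR_i)\le0$, it follows that $\Phi\le nN\ln n$.

\medskip\noindent$3^o$.
Steps $1^o$ and $2^o$ bound the number of updates. In the final state $S_j\preceq2c_jI$ for all $j$. Keep only the term with $\ell_{j+1}$ in $S_j$, and note that $2c_j/\omega_{j+1}=2^{2d+3}b_j$. This is \eqref{eq:balanced}.
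\end{proof}

\subsection{Proof of Theorem~\ref{th:transform}}\label{app:transform}
The bound on the number of updates is in Lemma~\ref{lem:balance}.

\paragraph{$1^o$. The factors.}
Let $T_a$ be the diagonal matrices associated with $g_{j+1}$ as in \eqref{eq:kraus}. Each coordinate of $g_{j+1}$ lies in $(w_{j+1}/w_j)\cA_{j+1}$. By \eqref{eq:AP}, $T_a$ therefore maps $w_jW_j$ into $w_{j+1}W_{j+1}$. So for $f\in w_jW_j$,
\[
(G_{j+1}\circ\Pi_{j+1})f=\sum_aT_a^H\Pi_{j+1}T_af=\sum_aT_a^HT_af=f .
\]
By \eqref{eq:contract}, $0\preceq G_{j+1}\circ\Pi_{j+1}\preceq I$. This Hermitian matrix is the identity on the range of $\Pi_j$, so it preserves the orthogonal complement of that range. Hence $L_j$ is well defined, and
\begin{equation}\label{eq:L}
0\preceq L_j^2\preceq I,\qquad L_j(w_jW_j)=\{0\},\qquad L_j^2(z,z)=\ell_{j+1}(z)-\ell_j(z)\le\ell_{j+1}(z).
\end{equation}

Let $\widetilde F_j$ be the matrix with rows $(g_1(z)\otimes\dots\otimes g_j(z))^T$, where $\widetilde F_0$ is the column of ones. Then $\widetilde F_j\widetilde F_j^H=\Gamma_j^T$. So $F_j$ is well defined and has the same range as $\widetilde F_j$. By \eqref{eq:AP},
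\begin{equation}\label{eq:F}
\mathrm{range}(F_j)\subset w_j\,\cA_1\cdots\cA_j=w_j\cP_j .
\end{equation}

\paragraph{$2^o$. Isometry.}
For $f\in\C^n$,
\begin{align*}
\|L_j\diag(f)F_j\|_F^2&=\Tr\big[L_j^2\diag(f)\,\Gamma_j^T\diag(f)^H\big]=f^H\big(\Gamma_j\circ L_j^2\big)f\\
&=f^H\big(\Gamma_{j+1}\circ\Pi_{j+1}-\Gamma_j\circ\Pi_j\big)f .
\end{align*}
The sum over $0\le j<J$ telescopes. We have $\Gamma_0\circ\Pi_0=\Pi_0$. We also have $\Gamma_J\circ\Pi_J=I$, because $\Pi_J=I$ and $\Gamma_J$ has unit diagonal. The sum is therefore $\|f\|_2^2-\|\Pi_0f\|_2^2$. Applying this to each column of $X$ proves (i).

\paragraph{$3^o$. Ranks.}
Let $x\in\cX_s(u)$, with $h,P,Q,\nu_i$ as in \eqref{eq:system}. Extend $h$ and $u$ by zero to $\Z^d$, and write $h(z)=\sum_th_tz^t$ and $u(z)=\sum_tu_tz^t$. Put $m=2^j$.

Fix $i$ with $\nu_i<m$ and a polynomial $f$ of degree less than $m-\nu_i$ in each variable. Consider the scalar field
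\[
\epsilon=f(\Delta)\big(P_i(\Delta)h-Q_i(\Delta)u\big).
\]
The value $\epsilon_t$ involves $h$ and $u$ only on the cube $t-\{0,\dots,m-1\}^d$. It vanishes if this cube is disjoint from $\Omega$. By \eqref{eq:system}, it also vanishes if the cube lies in $\Omega$. In the remaining case the cube contains a point of $\partial\Omega$. Thus $\epsilon$ is supported on $\partial\Omega+\{0,\dots,m-1\}^d$, and $\sum_t\epsilon_tz^t$, as a function on $\cZ$, belongs to $W_j$. The function $f(z)Q_i(z)u(z)$ also belongs to $W_j$. Adding the two, we get
\begin{equation}\label{eq:ideal}
f(z)P_i(z)h(z)\in W_j .
\end{equation}

Now consider the rows $\pi$ of $k$ polynomials of degree less than $m$ in each variable. They form a space of dimension $km^d$. Let $\Lambda$ be the linear map that sends $\pi$ to the class of $\pi(z)h(z)$ in $\C^n/W_j$. By \eqref{eq:ideal}, $\Lambda$ vanishes on all sums $\sum_if_iP_i$ in which $f_i$ has degree less than $m-\nu_i$ in each variable. Since $\det P\not\equiv0$, such a sum determines the $f_i$. These sums therefore form a space of dimension $\sum_i(m-\nu_i)_+^d$, and
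\[
\rank\Lambda\le\sum_{i=1}^k\big[m^d-(m-\nu_i)_+^d\big]\le d\,m^{d-1}\sum_{i=1}^k\nu_i\le s_j .
\]

Let $\mathcal V=\cP_jX^1+\dots+\cP_jX^q$. As $x=D_1h+D_2u$, the image of $\mathcal V$ in $\C^n/W_j$ lies in the range of $\Lambda$. By \eqref{eq:F}, all columns of $H_jx$ lie in $L_j(w_j\mathcal V)$. By \eqref{eq:L}, the map $f\mapsto L_j(w_jf)$ vanishes on $W_j$. Hence $\rank H_jx\le\rank\Lambda\le s_j$, which is (ii).

\paragraph{$4^o$. Noise.}
The formulas \eqref{eq:H} make sense for every $n\times q$ matrix in place of $X$. The transform of $\zeta$ is a centred Gaussian matrix with real covariance $\preceq I$. By adding an independent centred Gaussian matrix, we can complete it to a matrix $Z$ whose real and imaginary parts have independent standard entries. By Jensen's inequality, it suffices to prove (iii) for $Z$. First,
\[
\E\|\Pi_0Z\|_F^2=2q\dim W_0\le2q(r+n_0)\le2q(r+\varpi).
\]

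Next, $H_jZ=\sum_{z,c}Z^c(z)A_{z,c}$, where the $c$-th block of $A_{z,c}$ is $L_je_ze_z^TF_j$ and its other blocks are zero. Put $D=\diag(\ell_{j+1})$. By \eqref{eq:L}, and because $F_jF_j^H$ has unit diagonal,
\[
\sum_{z,c}A_{z,c}A_{z,c}^H=qL_j^2\preceq qI,\qquad
\sum_{z,c}A_{z,c}^HA_{z,c}\preceq I_q\otimes\big(F_j^HDF_j\big).
\]
Moreover, $\|F_j^HDF_j\|=\|D^{1/2}\Gamma_j^TD^{1/2}\|=\|D^{1/2}\Gamma_jD^{1/2}\|$. For $j=0$ this equals $\Tr D=\dim W_1\le2^db_0$. For $j\ge1$ we apply \eqref{eq:contract} to $G_1,\dots,G_{j-1}$ and then use \eqref{eq:balanced}:
\[
\|D^{1/2}\Gamma_jD^{1/2}\|=\big\|\Gamma_{j-1}\circ(D^{1/2}G_jD^{1/2})\big\|
\le\|D^{1/2}G_jD^{1/2}\|=\Big\|\sum_z\ell_{j+1}(z)g_j(z)g_j(z)^H\Big\|\le2^{2d+3}b_j .
\]
As a real Gaussian series, $H_jZ$ has the coefficients $A_{z,c}$ and $\imath A_{z,c}$. So \eqref{eq:tropp} applies with $V=2\max\{q,2^{2d+3}b_j\}$ and $d_1+d_2=(q+1)n$. This gives $\E\|H_jZ\|^2\le\kappa_j^2$.\qed

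\subsection{Proof of Theorem~\ref{th:con}}
Write $\cH=(H_\circ,H_0,\dots,H_{J-1})$, and give tuples of matrices their Euclidean norm $\|\cdot\|_F$. By Theorem~\ref{th:transform}(i), $\cH^*\cH=I$ and $\cH^*$ is a contraction. Both estimators have the form $\wh x=\cH^*\wh M$, with $\wh M=(H_\circ y,\wh M_0,\dots,\wh M_{J-1})$. Therefore
\begin{equation}\label{eq:back}
\|\wh x-x\|_2\le\|\wh M-\cH x\|_F .
\end{equation}
Since $2^{j(d-1)}n_j\le\varpi$ and $2^{j(d-1)}\le N^{d-1}$, the definitions \eqref{eq:params} and \eqref{eq:R} give
\begin{equation}\label{eq:sums}
q(r+\varpi)+\sum_{j<J}s_j\kappa_j^2\le C_d\cR_s,\qquad\sum_{j<J}s_j\le C_d\,sN^{d-1}\ln N .
\end{equation}

\paragraph{$1^o$.}
Let $\cN(\zeta)$ be the supremum of $\Re\langle\cH\zeta,M\rangle$ over the tuples $M$ with $\|M\|_F\le1$ and $\rank M_j\le2s_j$ for $0\le j<J$. Because $\cH$ is an isometry, $\cN$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality,
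\[
\cN(\zeta)^2\le\|H_\circ\zeta\|_F^2+2\sum_{j<J}s_j\|H_j\zeta\|^2 .
\]
Theorem~\ref{th:transform}(iii) and \eqref{eq:sums} now give $\E\,\cN(\zeta)^2\le C_d\cR_s$.

\paragraph{$2^o$.}
Let $x^o\in\cX_s(u)$, and put $a=\|\wh M-\cH x\|_F$ and $a^o=\|\cH x^o-\cH x\|_F=\|x^o-x\|_2$. By Theorem~\ref{th:transform}(ii), $H_jx^o$ is feasible in \eqref{eq:con}. Hence $\|\cH y-\wh M\|_F\le\|\cH y-\cH x^o\|_F$. Expanding the squares gives
\[
a^2-(a^o)^2\le2\sigma\,\Re\langle\cH\zeta,\wh M-\cH x^o\rangle\le2\sigma\,\cN(\zeta)\,(a+a^o),
\]
so that $a\le a^o+2\sigma\cN(\zeta)$. We take the infimum over $x^o$ and use \eqref{eq:back}:
\[
\|\wh x_\con-x\|_2\le\dist(x,\cX_s(u))+2\sigma\cN(\zeta).
\]
Both claims follow from $1^o$ and \eqref{eq:conc}.\qed

\subsection{Proof of Theorem~\ref{th:pen}}
The functions $\|H_\circ\zeta\|_F$ and $\|H_j\zeta\|$ are $1$-Lipschitz. By Theorem~\ref{th:transform}(iii), \eqref{eq:conc} and the union bound, with probability at least $1-\alpha$,
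\begin{equation}\label{eq:event}
\|H_\circ\zeta\|_F\le\sqrt{2q(r+\varpi)}+\sqrt{2\ln(2/\alpha)},\qquad\sigma\|H_j\zeta\|\le\lambda_j\quad\text{for all }j<J .
\end{equation}
We work on this event. Fix any $s$ and any $x^o\in\cX_s(u)$.

\paragraph{$1^o$.}
This step is the subgradient argument of \cite{klt}. Fix $j$, and write $M=H_jx$, $M^o=H_jx^o$ and $\Xi=\sigma H_j\zeta$. Let $U\Sigma V^H$ be a compact singular value decomposition of $M^o$, whose rank is at most $s_j$. Put $\Pi_U=UU^H$ and $\Pi_V=VV^H$. Since $\|\Xi\|\le\lambda_j$, the matrix
\[
\Theta=\lambda_jUV^H+(I-\Pi_U)\,\Xi\,(I-\Pi_V)
\]
is a subgradient of $\lambda_j\|\cdot\|_*$ at $M^o$. By \eqref{eq:pen}, $M+\Xi-\wh M_j$ is a subgradient at $\wh M_j$. Monotonicity of the subdifferential gives
\[
2\Re\langle\wh M_j-M,\wh M_j-M^o\rangle\le2\Re\langle\Xi-\Theta,\wh M_j-M^o\rangle\le\|\Xi-\Theta\|_F^2+\|\wh M_j-M^o\|_F^2 .
\]
The left side equals $\|\wh M_j-M\|_F^2+\|\wh M_j-M^o\|_F^2-\|M-M^o\|_F^2$. Moreover,
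\[
\|\Xi-\Theta\|_F=\big\|\Pi_U\Xi+(I-\Pi_U)\Xi\,\Pi_V-\lambda_jUV^H\big\|_F\le(\sqrt2+1)\lambda_j\sqrt{s_j}.
\]
Thus $\|\wh M_j-H_jx\|_F^2\le\|H_j(x-x^o)\|_F^2+6s_j\lambda_j^2$.

\paragraph{$2^o$.}
We sum over $j$ and use \eqref{eq:back} and Theorem~\ref{th:transform}(i):
\[
\|\wh x_\pen-x\|_2^2\le\|x-x^o\|_2^2+\sigma^2\|H_\circ\zeta\|_F^2+6\sum_{j<J}s_j\lambda_j^2 .
\]
Since $\ln(2J)\le\kappa_j^2$, we have $\lambda_j^2\le C\sigma^2(\kappa_j^2+\ln(1/\alpha))$. The theorem now follows from \eqref{eq:sums} and \eqref{eq:event}, because the event does not depend on $s$ or $x^o$.\qed

\section{Miscellaneous proofs}\label{app:misc}

\paragraph{Proof of Theorem~\ref{th:lower}}
In the model \eqref{eq:model}, the minimax risk over a complex linear subspace of dimension $m$ equals $2\sigma^2m$. It is therefore enough to find large subspaces of $\cX_s(u)$.

For $1^o$, take the fields whose first coordinate is $s$-periodic in $t_1$ and whose other coordinates vanish. They satisfy \eqref{eq:system} with $k=1$, $P=1-\Delta_1^s$, $Q=0$ and $\nu_1=s$. They form a subspace of dimension $sL^{d-1}$.

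For $2^o$, the class contains three subspaces.
\begin{itemize}
\item The $s$-periodic signals with values in $\C^q$, of dimension $qs$. Take $h_t=(e^{2\pi\imath at/s})_{0\le a<s}$, whose coordinates each satisfy a first-order equation, and let $D_1$ vary.
\item The signals with first coordinate $\psi(\Delta)u$, $\deg\psi\le s$, and other coordinates zero. Take $k=1$, $P=1$, $Q=\psi$ and $\nu_1=s$. By assumption the dimension is $r(s+1)$.
\item The signals $D_2u$, of dimension $qr$.
\end{itemize}
The largest of the three dimensions is at least a third of $qs+rs+qr$.\qed

\paragraph{Proof of Corollary~\ref{cor:oracle}}
Put $s=m+\lfloor4N\|\varphi\|_2^2\rfloor$. Here $\varpi=2$, so by Theorem~\ref{th:pen} it suffices to show that
\[
\dist(x,\cX_s(u))\le2\,\mathrm{bias}(\varphi,\psi).
\]
Let $B=\{z\in\cZ:|\varphi(z)|>1/2\}$. Since $\sum_z|\varphi(z)|^2=N\|\varphi\|_2^2$, we have $m+|B|\le s$. If $B=\cZ$, then $s\ge N$. In that case every signal belongs to $\cX_s(u)$, because \eqref{eq:system} is vacuous for $\nu_1=N$. Assume therefore that $B\ne\cZ$, so that the polynomial $1-\varphi$ is nonzero.

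Let $\epsilon_t=[x-\varphi(\Delta)x-\psi(\Delta)u]_t$ for $m\le t<N$, and $\epsilon_t=0$ for $0\le t<m$. Expand $\epsilon_t=\sum_{z\in\cZ}\gamma_zz^{-t}$, and put
\[
x^o_t=x_t-\sum_{z\notin B}\frac{\gamma_z}{1-\varphi(z)}\,z^{-t}.
\]
By Parseval's identity, $\|x-x^o\|_2\le2\|\epsilon\|_2=2\,\mathrm{bias}(\varphi,\psi)$. The shift $\Delta$ multiplies the sequence $z^{-t}$ by $z$, so
\[
\big[(1-\varphi(\Delta))x^o-\psi(\Delta)u\big]_t=\sum_{z\in B}\gamma_zz^{-t},\qquad m\le t<N .
\]
The operator $\chi(\Delta)=\prod_{z\in B}(\Delta-z)$ annihilates the right side. Hence $h=x^o$ satisfies \eqref{eq:system} with $k=1$, $P=\chi\,(1-\varphi)\ne0$, $Q=\chi\psi$ and $\nu_1=m+|B|\le s$.\qed

\end{document}
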